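# What numerical integration saves in rare-event simulation

Claude

*Autonomous unpublished manuscript*

### Minimax estimators for maxima and order statistics

**Abstract.** We ask how well the probability that at least $n$ of $d$ dependent events occur can be estimated when intersections of up to $k$ events are integrated exactly and the rest is left to conditional simulation. We characterise the minimax relative variance within a factor 4. For $n\le d/2$ we give an explicit estimator, built from Hahn polynomials, which attains it up to a logarithmic factor. For a union, integrals of dimension $o(\sqrt d)$ do not improve even the leading constant of the classical importance sampler. For large $n$ there are two sharp thresholds: integration starts to help at $k(k-n)=n(d-n)$, and it makes simulation unnecessary at $k^2=4n(d-n)$.

## 1 Introduction

Our guiding example is a random vector $(X_1,\dots,X_d)$ and the probability $\alpha=\mathbb P(\max_iX_i>\gamma)$. Put $A_i=\{X_i>\gamma\}$ and $B_I=\bigcap_{i\in I}A_i$, let $E$ be the number of $A_i$ which occur, and write
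$$S_m=\sum_{|I|=m}\mathbb P(B_I)=\mathbb E\binom Em .$$
Andersen, Laub and Rojas-Nandayapa [1] compute the first $k$ terms of $\alpha=S_1-S_2+\cdots$ by numerical integration and simulate the remainder. With importance sampling, their first two estimators are
$$\hat\alpha_1^{[1]}=\frac{S_1}{E^{[1]}},\qquad \hat\alpha_2^{[2]}=S_1-\frac{2S_2}{E^{[2]}},$$
where $E^{[m]}$ is sampled conditionally on a random intersection of $m$ events. The order $k$ is left to the user. We ask what a larger $k$ buys when the integrals and the simulation are combined in the best possible way.

For small $k$ it buys almost nothing in the worst case. The largest relative variance of $\hat\alpha_1^{[1]}$ is $(d-1)^2/(4d)$ [13]. We show that the least achievable value is still $(1+o(1))\,d/4$ when $k=o(\sqrt d)$. When $\sqrt d\ll k\ll d$ it is $d\exp\{-(1+o(1))k^2/d\}$.

The answer is richer for the second quantity studied in [1], the tail $\beta_n=\mathbb P(E\ge n)$ of the $n$th largest component. Let
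$$D=\binom dn,\qquad k_1=\frac n2+\sqrt{\frac{n^2}4+n(d-n)},\qquad k_2=2\sqrt{n(d-n)} .$$
For large $n\le d/2$, the number of replicates needed for a small fixed relative error $\varepsilon$ is

- of order $D/\varepsilon^2$ for $k$ below $k_1$, just as for $k=n$;
- exponentially smaller, but still at least a power of $D$, between $k_1$ and $k_2$;
- zero above $k_2$.

For the median, $k_1=(1+\sqrt5)d/4\approx0.809\,d$ and $k_2=d$.

Earlier optimality results treat the two resources separately. The estimator $\hat\alpha_1^{[1]}$ goes back to Karp and Luby [10], and its worst case was found by Owen, Maximov and Chertkov [13]. Bringmann et al. [2] proved an $\Omega(d/\varepsilon^2)$ lower bound for $k=n=1$, in a model which counts membership tests. Approximation from the integrals alone is the problem of Linial and Nisan [12], continued in [9] and, for adaptively chosen integrals, in [8]. Sherstov [18] and de Wolf [6] treat $\beta_n$ with additive error. Their threshold is Paturi's [14] $\Theta(\sqrt{n(d-n)})$, with unspecified constants. We know of no earlier minimax result for simulation combined with integrals of order $k\ge2$.

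From now on $A_1,\dots,A_d$ are arbitrary events with $\beta_n>0$, and $1\le n\le k<d$. We abbreviate $N=d-n$ and $\ell=k-n$. Section 2 constructs the estimators, Section 3 proves the efficiency results, and Section 4 gives some numerical values. The polynomial estimates are in the Appendix.

## 2 Estimators of $\beta_n$

### 2.1 Proposed estimators

Let $\mathcal G_k$ be the set of polynomials $g$ of degree at most $k$ with $g(0)=\dots=g(n-1)=1$. These are the polynomials of the form $g(x)=1-\sum_{m=n}^kc_m\binom xm$, and each gives
$$\beta_n=\sum_{m=n}^kc_mS_m+\mathbb E[g(E);E\ge n]. \tag{1}$$
Whatever the value of $k$, we condition on only $n$ events. The mixture
$$\mathbb Q=\sum_{|I|=n}\frac{\mathbb P(B_I)}{S_n}\,\mathbb P(\,\cdot\mid B_I)$$
has density $\binom En/S_n$. With $E_1,\dots,E_R$ sampled independently under $\mathbb Q$, define
$$\hat\beta_g=\sum_{m=n}^kc_mS_m+\frac{S_n}R\sum_{r=1}^R g(E_r)\Big/\binom{E_r}n .$$
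The higher $S_m$ thus act as control variates.

**Proposition 1.** *For any function $f$, the variable $S_nf(E)/\binom En$ has $\mathbb Q$-mean $\mathbb E[f(E);E\ge n]$ and variance at most*
$$D\beta_n^2\max_{n\le x\le d}f(x)^2\Big/\binom xn .$$
*In particular $\hat\beta_g$ is unbiased. For $g\equiv1$ its relative variance is at most $(D-1)^2/(4DR)$.*

*Proof.* The mean follows from the density. The second moment is $S_n\,\mathbb E[f(E)^2/\binom En;E\ge n]$, and $S_n\le D\beta_n$.

For the last claim, let $Y$ have the law of $\binom En$ given $E\ge n$. The relative variance of one replicate is $\mathbb EY\,\mathbb EY^{-1}-1$. Since $1\le Y\le D$, we have $Y+D/Y\le D+1$, so $\mathbb EY\,\mathbb EY^{-1}\le(D+1)^2/(4D)$. (For $n=1$ this is the bound of [13].) ∎

All maxima over $x$ are taken over integers. Proposition 1 leads us to
$$\delta_k=\min_{g\in\mathcal G_k}\ \max_{n\le x\le d}|g(x)|\binom xn^{-1/2}\le1,$$
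the value of a linear programme with $O(d)$ variables and constraints.

### 2.2 An explicit choice of $g$

Let $w(y)=\binom{y+n}n$ and $\lambda_j=j(j+n+1)$. The Hahn polynomials
$$Q_j(y)={}_3F_2(-j,\,j+n+1,\,-y;\ n+1,\,-N;\ 1),\qquad 0\le j\le N,$$
have degree $j$ and $Q_j(0)=1$. For all $n\ge0$ they satisfy [11, §9.5]
$$\sum_{y=0}^Nw(y)Q_i(y)Q_j(y)=\frac{\mathbb 1\{i=j\}}{\pi_j},\qquad \pi_j=\frac{(2j+n+1)\,(j+n)!^2\,N!^2}{n!\,j!^2\,(N-j)!\,(N+n+j+1)!}, \tag{2}$$
$$(y+n+1)(N-y)[Q_j(y)-Q_j(y+1)]+y(N+1-y)[Q_j(y)-Q_j(y-1)]=\lambda_jQ_j(y). \tag{3}$$

**Proposition 2.** *Put $\sigma_j=n(N+1)/(\lambda_j+n)$ and*
$$g^*(x)=1-\binom xn\sum_{j=0}^{\ell}\pi_j\sigma_jQ_j(x-n),\qquad \Lambda_k=\sum_{j=\ell+1}^N\pi_j\sigma_j^2 .$$
*Then $\hat\beta_{g^*}$ has relative variance at most $D\Lambda_k/R$, and $\Lambda_k/(N+1)\le\delta_k^2\le\Lambda_k$.*

*Proof.* Let $s=\sum_yQ_j(y)$. Summing (3) over $y$ gives $n(N+1-s)=\lambda_js$, so $s=\sigma_j$. By (2), $1/w=\sum_j\pi_j\sigma_jQ_j$ on $\{0,\dots,N\}$.

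The members of $\mathcal G_k$ are $g(n+y)=1-w(y)r(y)$ with $\deg r\le\ell$, and
$$\sum_{x=n}^d g(x)^2\Big/\binom xn=\sum_yw\,(1/w-r)^2 .$$
This is minimised by $g^*$, with value $\Lambda_k$. Compare the sum with its largest term and use Proposition 1. ∎

### 2.3 Applying the estimators to $\alpha$

For $n=1$ we have $\beta_1=\alpha$ and $D=d$, the choice $g\equiv1$ is $\hat\alpha_1^{[1]}$, and
$$\Lambda_k=\sum_{m=k+1}^d\frac2m\binom{2d}{d+m}\Big/\binom{2d}d. \tag{4}$$

**Remark 1.** Moving from $\hat\alpha_1^{[1]}$ to $\hat\alpha_2^{[2]}$ can be costly. Suppose that, given $E\ge1$, the count equals $2$ or $d$ with equal probability. Then $\hat\alpha_2^{[2]}$ has relative variance $\binom d2(\frac12-\frac1d)^2\sim d^2/8$. This exceeds the worst case of $\hat\alpha_1^{[1]}$ for every $d\ge5$. ◊

## 3 Efficiency results

### 3.1 Efficiency criteria

For fixed $d$, every $\hat\beta_g$ has bounded relative error. To rank estimators we therefore compare the sizes of the bounds.

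**Definition 1.** A *scheme of order $k$ with $R$ replicates* is given $\mathbb P(B_I)$ for all $|I|\le k$. At each of $R$ steps it chooses a set $I$ of any size, using its earlier observations and auxiliary randomness. It then sees which events occur in a fresh sample from $\mathbb P(\,\cdot\mid B_I)$, or is told that $B_I$ is null. Finally it returns a number $\hat\beta$.

Taking suprema over all joint laws of the events with $\beta_n>0$, define
$$V_k=\inf_{R\ge1}\ \inf_{\hat\beta\text{ unbiased}}\ \sup\frac{R\operatorname{Var}\hat\beta}{\beta_n^2},\qquad \mathcal E_k(R)=\inf_{\hat\beta}\ \sup\frac{(\mathbb E(\hat\beta-\beta_n)^2)^{1/2}}{\beta_n}.$$
Let $R_k(\varepsilon)$ be the least $R\ge0$ with $\mathcal E_k(R)\le\varepsilon$.

The definition covers all the probability estimators of [1], together with their stratified, reordered and adaptive variants.

### 3.2 Optimality among all schemes

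For a function $h\ge1$ on $\{n,\dots,d\}$, put
$$\delta(h)=\min_{g\in\mathcal G_k}\max_x\frac{|g(x)|}{h(x)},\qquad \mathcal I(h)=\max_x\frac{\binom xn}{D\,h(x)^2}.$$
The next proof combines the polynomial duality of [12] with the method of hardest one-dimensional subproblems [7]. A region common to all the events dilutes the samples, as it does in [2, 13].

**Proposition 3.** *For every such $h$,*
$$V_k\ge\frac{\delta(h)^2}{4\,\mathcal I(h)},\qquad \mathcal E_k(R)\ge\frac{\delta(h)}{4+\sqrt{8R\,\mathcal I(h)}} .$$

*Proof.* Write $\delta=\delta(h)$ and $\mathcal I=\mathcal I(h)$. In the norm $\max|f|/h$, the constant $1$ lies at distance $\delta$ from the span of $\binom xn,\dots,\binom xk$. By duality there is a $\nu$ on $\{n,\dots,d\}$ with
$$\sum_{x\ge n} h(x)|\nu(x)|=1,\qquad\sum_{x\ge n}\nu(x)=\delta,\qquad\sum_x\nu(x)\binom xm=0\quad(n\le m\le k).$$
Choose $\nu(n-1),\dots,\nu(0)$ in turn so that the last identity, summed over $0\le x\le d$, also holds for $m=n-1,\dots,0$.

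For a large constant $M$ and $|t|\le\frac12$, set
$$\mu_t(x)=t\nu(x)+\begin{cases}M,&x<n,\\ h(x)|\nu(x)|+\mathbb 1\{x=d\},&x\ge n.\end{cases}$$
This is a nonnegative measure of mass $nM+2$, and its support does not depend on $t$. Under $\mathbb P_t$, draw $E$ from the normalised $\mu_t$ and let a uniformly chosen set of $E$ events occur.

Put $\theta_m(x)=\binom xm/\binom dm$. For $|I|=m$,
$$\mathbb P_t(B_I)=\frac{\sum_x\theta_m(x)\mu_t(x)}{nM+2},\qquad \beta_n=\frac{2+t\delta}{nM+2}.$$
Hence the integrals given to the scheme do not depend on $t$.

A sample from $\mathbb P_t(\,\cdot\mid B_I)$ depends on $t$ only through $E$, whose law is proportional to $\theta_m\mu_t$. Its score is $\nu(E)/\mu_t(E)$, centred. So its Fisher information is at most
$$\frac{\sum_x\theta_m\,\nu^2/\mu_t}{\sum_x\theta_m\,\mu_t}\le\frac{\mathcal I}{1-|t|}. \tag{5}$$
To check (5) for $m\ge n$, note that the denominator is at least $\mu_t(d)\ge1$, that $\theta_m\le\theta_n\le\mathcal Ih^2$, and that $\mu_t\ge(1-|t|)h|\nu|$. For $m<n$ the left side tends to zero as $M\to\infty$, uniformly in $t$, so (5) holds once $M$ is large.

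The scores of successive replicates are martingale differences. The whole run therefore has information at most $R\mathcal I/(1-|t|)$. Replacing $\hat\beta$ by its conditional mean given the chosen sets and the observations, we may assume that the sample space is finite.

Let $U=(nM+2)\hat\beta$ and $a(t)=\mathbb E_tU$. The Cramér–Rao inequality gives
$$a'(t)^2\le\operatorname{Var}_t(U)\,\frac{R\mathcal I}{1-|t|}.$$
For an unbiased scheme $a(t)=2+t\delta$, and $t=0$ yields the first claim.

For a scheme with worst-case relative error $\varepsilon$, the bias and the standard deviation of $U$ are both at most $\varepsilon(2+t\delta)$. Integrating the bound on $a'$ gives
$$\delta-4\varepsilon\le a(\tfrac12)-a(-\tfrac12)\le2\varepsilon\sqrt{2R\mathcal I},$$
which is the second claim. ∎

**Theorem 1.** *Let $\omega(x)=\sqrt{R\binom xn/D}$ and $\rho_k(R)=\delta(1+\omega)$. For all $1\le n\le k<d$ and $R\ge0$,*
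$$\tfrac14D\delta_k^2\le V_k\le D\delta_k^2,\qquad \tfrac17\rho_k(R)\le\mathcal E_k(R)\le\sqrt2\,\rho_k(R).$$

*Proof.* For the lower bounds, apply Proposition 3 with $h=\binom xn^{1/2}$, for which $\mathcal I=1/D$, and with $h=1+\omega$, for which $R\mathcal I\le1$. The first upper bound is Proposition 1.

For the second, take $g$ attaining $\rho_k(R)$ and split the remainder in (1) by writing
$$g=\frac g{1+\omega}+\frac{g\omega}{1+\omega}.$$
Discard the first part, at a bias of at most $\rho_k(R)\beta_n$. Estimate the second by Proposition 1, with variance at most $\rho_k(R)^2\beta_n^2$. ∎

Thus adaptivity, stratification and conditioning on more than $n$ events together improve the worst-case variance of the best $\hat\beta_g$ by a factor of at most 4. This matters in practice, since higher-order conditional sampling is identified in [1] as the main obstacle to using $\hat\alpha_2^{[2]}$.

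### 3.3 The minimax variance

For the rest of this section and in the Appendix, assume $d\ge3$ and $n\le d/2$. The position of $k$ relative to the first threshold is measured by
$$z=\frac{(k-n)(k+1)-(n+1)N}{N\sqrt{n+1}} .$$

**Theorem 2.** *Let $\bar\Lambda=\min(1,\Lambda_k)$.*

*(i) For an absolute constant $c>0$,*
$$\frac{c\,D\bar\Lambda}{\log(\mathrm e/\bar\Lambda)}\le V_k\le D\bar\Lambda .$$

*(ii) If $z\ge0$, then $V_k\le D\exp\{-z^2/(2+2z/\sqrt{n+1})\}$.*

*(iii) We have $(1-\tau)D/4\le V_k\le D/4$ with $\tau=30k/\sqrt d$. If $z<0$, this also holds with $\tau=44\,\mathrm e^{-z^2/32}$.*

*Proof.* The upper bounds in (i) and (iii) are in Propositions 1 and 2. The lower bounds follow from Theorem 1 and Propositions 5 and 6 of the Appendix. Part (ii) follows from (i) and (10). ∎

So the better of the two explicit choices $g\equiv1$ and $g=g^*$ is minimax up to the logarithm in (i).

**Example 1 (Maxima).** Let $n=1$. If $k=o(\sqrt d)$, then (iii) gives $V_k\sim d/4$, so $\hat\alpha_1^{[1]}$ is asymptotically minimax, constant included.

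If $\sqrt d\ll k\ll d$, the terms of (4) decay geometrically on the scale $d/k$, so
$$\Lambda_k\asymp \frac d{k^2}\prod_{i=1}^k\frac{d-i+1}{d+i}.$$
Part (i) then gives $V_k=d\exp\{-(1+o(1))k^2/d\}$.

### 3.4 Two thresholds for order statistics

The next theorem allows biased schemes, including purely deterministic approximations.

**Theorem 3.** *Fix $\eta\in(0,1)$ and $\varepsilon\in(0,\frac1{30}]$. There are $c>0$ and $n_0$, depending only on $\eta$ and $\varepsilon$, such that the following hold for $n_0\le n\le d/2$.*

*(i) If $k\le(1-\eta)k_1$, then $D/(16\varepsilon^2)\le R_k(\varepsilon)\le\lceil D/(4\varepsilon^2)\rceil$.*

*(ii) If $k\ge(1+\eta)k_1$, then $R_k(\varepsilon)\le\mathrm e^{-cn}D$.*

*(iii) If $k\le(1-\eta)k_2$, then $R_k(\varepsilon)\ge D^c$.*

*(iv) If $k\ge(1+\eta)k_2$, then $\mathcal E_k(0)\le\mathrm e^{-cn}$ and $R_k(\varepsilon)=0$.*

*Proof.* Note that $k_1(k_1-n)=nN$.

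In case (i), $k-n\le(1-\eta)(k_1-n)$ and $k+1\le k_1$ for large $n$. Hence $z\le-\eta\sqrt{n+1}$, and Proposition 6 gives $\delta_k\ge0.9$. By Proposition 3 with $h=\binom xn^{1/2}$,
$$R_k(\varepsilon)\ge\frac{D(\delta_k-4\varepsilon)^2}{8\varepsilon^2}\ge\frac D{16\varepsilon^2}.$$
The upper bound is Proposition 1 with $g\equiv1$.

In case (ii), $(k-n)k\ge(1+\eta)^2nN$, so $z\ge\eta\sqrt{n+1}$ for large $n$. Proposition 2 and (10) show that $\lceil D\mathrm e^{-\eta^2n/4}/\varepsilon^2\rceil$ replicates of $\hat\beta_{g^*}$ suffice. The claim follows because $D\ge2^n$.

Parts (iii) and (iv) follow from Theorem 1 and Proposition 7, since $7\varepsilon<\frac14$. ∎

## 4 Numerical illustration

The figures below are values of the formulas above; no simulation is involved.

For the maximum of $d=10$ variables, the worst-case relative variance per replicate is $2.025$ for $\hat\alpha_1^{[1]}$ and at least $7.2$ for $\hat\alpha_2^{[2]}$. The estimator $\hat\beta_{g^*}$ uses the same samples as $\hat\alpha_1^{[1]}$ and has the following guarantees for every joint law.

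| $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $d\Lambda_k$, rounded up | 1.50 | 0.444 | 0.108 | 0.0205 | 0.00283 |

The thresholds of Theorem 3 are as follows.

| $n/d$ | 0.01 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|
| $k_1/d$ | 0.105 | 0.354 | 0.576 | 0.809 |
| $k_2/d$ | 0.199 | 0.600 | 0.866 | 1 |

As $n/d\to0$, the range in which both resources matter becomes $\sqrt{nd}<k<2\sqrt{nd}$.

## 5 Conclusion

Up to a factor 4 in worst-case variance, the best way to combine integration with simulation is to condition on $n$ events and use the remaining integrals as control variates. For large $n\le d/2$, the higher integrals give no asymptotic gain below $k_1$, and they suffice on their own above $k_2$. Between the two, they reduce the simulation cost exponentially but cannot remove it.

These are statements about the worst case over all dependence structures. A known model may of course allow more.

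### 5.1 Future work

We have not removed the logarithm from Theorem 2(i), nor found the exact exponent of $R_k(\varepsilon)$ between the thresholds. For $n>d/2$, Theorem 1 still holds, but the explicit bounds of Proposition 2 differ by a factor of order $N$.

## References

1. L. N. Andersen, P. J. Laub, L. Rojas-Nandayapa. Efficient simulation for dependent rare events with applications to extremes. arXiv:1609.09725.
2. K. Bringmann, K. G. Larsen, A. Nusser, E. Rotenberg, Y. Wang. Approximating Klee's measure problem and a lower bound for union volume estimation. arXiv:2410.00996.
3. M. Bun, J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Inform. Comput.* 243 (2015).
4. F. Carlson. Une inégalité. *Ark. Mat. Astr. Fys.* 25B (1934).
5. S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138 (2007).
6. R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Inf. Comput.* 8 (2008).
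7. D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22 (1994).
8. A. Gao, W. Gao. A negative answer to Linial and Nisan's adaptive approximate inclusion–exclusion question and a sharp threshold for model pool selection. arXiv:2612.23797.
9. J. Kahn, N. Linial, A. Samorodnitsky. Inclusion–exclusion: exact and approximate. *Combinatorica* 16 (1996).
10. R. M. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. *FOCS* (1983).
11. R. Koekoek, P. A. Lesky, R. F. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer (2010).
12. N. Linial, N. Nisan. Approximate inclusion–exclusion. *Combinatorica* 10 (1990).
13. A. B. Owen, Y. Maximov, M. Chertkov. Importance sampling the union of rare events with an application to power systems analysis. arXiv:1710.06965.
14. R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC* (1992).
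15. R. Peled, A. Yadin, A. Yehudayoff. The maximal probability that k-wise independent bits are all 1. arXiv:0801.0059.
16. E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187 (1996).
17. A. Samorodnitsky. Approximate inclusion–exclusion and orthogonal polynomials. Preprint.
18. A. A. Sherstov. Approximate inclusion–exclusion for arbitrary symmetric functions. *Comput. Complexity* 18 (2009).

## Appendix: Polynomial estimates

Orthogonal polynomials have been applied to related deterministic moment problems in [15, 17]. Here we need bounds which are uniform in $d$, $n$ and $k$.

### A.1 A random degree

By (2), the matrix with entries $\sqrt{\pi_jw(y)}\,Q_j(y)$ is orthogonal. Its column $y=0$ shows that $\sum_j\pi_j=1$. Let $J$ have law $\pi$. We identify a sequence $F=(F_j)$ with the variable $F_J$, and write $\|F\|^2=\mathbb EF^2$ and $\Delta F_j=F_{j+1}-F_j$.

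Define
$$(TF)_j=p_j(F_j-F_{j+1})+q_j(F_j-F_{j-1}),$$
$$p_j=\frac{(j+n+1)^2(N-j)}{(2j+n+1)(2j+n+2)},\qquad q_j=\frac{j^2(j+N+n+1)}{(2j+n)(2j+n+1)} .$$
The three-term recurrence [11, §9.5] says that $j\mapsto Q_j(y)$ is an eigenvector of $T$ with eigenvalue $y$, for $y=0,\dots,N$. Also
$$\frac{\pi_{j+1}}{\pi_j}=\frac{p_j}{q_{j+1}}=\frac{2j+n+3}{2j+n+1}\Big(\frac{j+n+1}{j+1}\Big)^2\frac{N-j}{N+n+j+2}.$$
This ratio is decreasing, so $\pi$ is log-concave. The first equality shows that $T$ is self-adjoint, with
$$\mathbb E[F\,TG]=\sum_j\pi_jp_j\,\Delta F_j\,\Delta G_j. \tag{6}$$

Put
$$Z_j=\frac{\lambda_j-(n+1)N}{N\sqrt{n+1}},\qquad \Gamma_j=p_j(\Delta Z_j)^2+q_j(\Delta Z_{j-1})^2,$$
so that $z=Z_\ell$. Substituting $\Delta\lambda_j=2j+n+2$ gives
$$TZ=Z,\qquad \Gamma=2+\kappa Z,\qquad \kappa=\frac{2N-n-2}{N\sqrt{n+1}}\in\Big[0,\frac2{\sqrt{n+1}}\Big]. \tag{7}$$
With $a_j=\pi_jp_j(\Delta Z_j)^2$ and $a_{-1}=0$, we have $\pi_j\Gamma_j=a_j+a_{j-1}$. So (6) gives $\mathbb EZ=0$ and $\mathbb EZ^2=\frac12\mathbb E\Gamma=1$. In particular $\mathbb E\lambda_J=(n+1)N$.

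If $f$ has a Lipschitz derivative, Taylor's formula and (7) give
$$|Tf(Z)|\le|Zf'(Z)|+\tfrac12\|f''\|_\infty\,\Gamma. \tag{8}$$

The map $F\mapsto u_F$, where $u_F(y)=\sqrt{w(y)}\,\mathbb E[F\,Q_J(y)]$, is an isometry onto $\mathbb R^{N+1}$. It satisfies $u_F(0)=\mathbb EF$ and $u_{TF}(y)=y\,u_F(y)$. Carlson's inequality [4] states that $(\sum_{y\ge1}|u_y|)^4\le\pi^2\sum u_y^2\sum y^2u_y^2$, with $\pi$ here the usual constant. It yields
$$\|u_F\|_1\le\|F\|+2\sqrt{\|F\|\,\|TF\|}. \tag{9}$$

The following tail bounds are proved by Chatterjee's method [5].

**Proposition 4.** *For $t\ge0$, $\ \mathbb P(Z\ge t)\le\mathrm e^{-t^2/(2+\kappa t)}$ and $\mathbb P(Z\le-t)\le\mathrm e^{-t^2/2}$.*

*Proof.* Let $\phi(\theta)=\mathbb E\mathrm e^{\theta Z}$. By (6), (7) and convexity, for $\theta\ne0$,
$$\frac{\phi'(\theta)}\theta=\sum_ja_j\frac{\Delta(\mathrm e^{\theta Z})_j}{\theta\,\Delta Z_j}\le\sum_ja_j\frac{\mathrm e^{\theta Z_j}+\mathrm e^{\theta Z_{j+1}}}2=\phi(\theta)+\frac\kappa2\phi'(\theta).$$
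For $\theta>0$ with $\kappa\theta<2$, this gives $\log\phi\le\theta^2/(2-\kappa\theta)$. For $\theta<0$ we have $\phi'\le0$, and it gives $\log\phi\le\theta^2/2$. Apply Markov's inequality with $\theta=2t/(2+\kappa t)$ and with $\theta=-t$. ∎

If $z\ge0$, then $\sigma_j\le1$ for $j>\ell$, and so
$$\Lambda_k\le\mathbb P(J>\ell)\le\mathrm e^{-z^2/(2+\kappa z)}. \tag{10}$$

### A.2 Lower bounds for $\delta_k$

**Proposition 5.** *For an absolute constant $c>0$, $\ \delta_k^2\ge c\,\bar\Lambda/\log(\mathrm e/\bar\Lambda)$.*

*Proof.* By the proof of Proposition 2, every $g\in\mathcal G_k$ has $g(n+\cdot)/\sqrt w=u_G$ for some $G$ with $G_j=\sigma_j$ for $j>\ell$. So any $F$ vanishing on $j\le\ell$ satisfies
$$\mathbb E[F\sigma]\le\delta_k\|u_F\|_1. \tag{11}$$
We take $F=O^2$, where $O=(Z-z)_+$.

Let $P=\mathbb P(J>\ell)$, and let primes denote conditioning on $J>\ell$. Put
$$s=(\mathbb E'O^4)^{1/4},\qquad \Gamma_*=2+\kappa z_+,\qquad W=1+z_+^2/\Gamma_*,$$
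so that $\|F\|=\sqrt P\,s^2$.

*Step 1: $\|TF\|\le24W\|F\|$.* For $j<\ell$ we have $(TF)_j=0$. For $j>\ell$, (8) gives $|TF|\le2O|Z|+\Gamma$, where $\Gamma=\Gamma_\ell+\kappa O$. At $j=\ell$,
$$\pi_\ell(TF)_\ell^2=a_\ell^2/\pi_\ell\le\Gamma_\ell\,\pi_{\ell+1}\Gamma_{\ell+1}\le\pi_{\ell+1}\Gamma_{\ell+1}^2 .$$
Therefore
$$\|TF\|\le\sqrt P\,\big(2s^2+2|z|s+2\Gamma_*+2\kappa s\big).$$

By (6), $\mathbb E[OZ]=\sum_{j\ge\ell}a_j\ge\frac12\mathbb E[\Gamma;J>\ell]$. Since $\mathbb E'Z\ge z_+$, it follows that
$$s^2+z_+s\ge\mathbb E'[OZ]\ge\Gamma_*/2 .$$
Hence $\|TF\|/\|F\|\le6+(6|z|+2\kappa)/s$. There are three cases.

- If $z\le0$, then $s\ge1$ and $s\ge\mathbb E'O\ge|z|$, so the ratio is at most 15.
- If $0<z\le s$, then $2s^2\ge1$, so the ratio is at most 16.
- If $s<z$, then $1/s\le4z/\Gamma_*$, so the ratio is at most $14+24z^2/\Gamma_*$.

This proves the step, and (9) gives $\|u_F\|_1\le11\sqrt{WP}\,s^2$.

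*Step 2: $\mathbb E'[F\sigma]\ge c\,s^2\min(1,\sigma_{\ell+1})$.* A variable $Y$ with a log-concave law on the nonnegative integers has nondecreasing hazard rate. It therefore satisfies $\mathbb P(Y\ge i+j)\le\mathbb P(Y\ge i)\,\mathbb P(Y\ge j)$.

Let $U=J-\ell$, and let $m\ge1$ be the largest integer with $\mathbb P'(U\ge m)\ge\frac12$. The inequality for $U-1$ under $\mathbb P'$ gives $\mathbb P'(U>im)\le2^{-i}$. On $J>\ell$, the variable $O$ is proportional to $U(U+2\ell+n+1)$, so $F\le\lceil U/m\rceil^4F_{\ell+m}$. Hence $s^2\le CF_{\ell+m}$ for an absolute constant $C$.

Since $F\sigma$ is nondecreasing,
$$\mathbb E'[F\sigma]\ge\tfrac12F_{\ell+m}\,\sigma_{\ell+m}.$$
The inequality for $J$ gives $\mathbb P(J\ge m-1)\ge\mathbb P'(U\ge m)\ge\frac12$. By Markov's inequality, $\lambda_{m-1}\le2(n+1)N$. As $\lambda_{\ell+m}\le2\lambda_{\ell+1}+2\lambda_{m-1}$, we get $1/\sigma_{\ell+m}\le2/\sigma_{\ell+1}+8$. This proves the step.

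*Step 3.* Inserting both bounds in (11), and adjusting $c$,
$$\delta_k^2\ge c\,P\min(1,\sigma_{\ell+1})^2/W .$$
If $\sigma_{\ell+1}\le2$, then $\Lambda_k\le P\sigma_{\ell+1}^2\le4P\min(1,\sigma_{\ell+1})^2$. Otherwise $\lambda_\ell<(n+1)N/2$, so $z<-1/\sqrt2$, and Proposition 4 gives $P\ge1-\mathrm e^{-1/4}$. In both cases $P\min(1,\sigma_{\ell+1})^2\ge\bar\Lambda/5$.

Finally, $W\le\log(\mathrm e/\bar\Lambda)$. This is trivial for $z\le0$ and follows from (10) for $z>0$. ∎

**Proposition 6.** *We have $\delta_k\ge1-15k/\sqrt d$. If $z<0$, then also $\delta_k\ge1-22\,\mathrm e^{-z^2/32}$.*

*Proof.* Let $g$ attain $\delta_k$, and write $1-g(n+y)=w(y)r(y)$ with $\deg r\le\ell$. Then $|r|\sqrt w\le2$ on $\{0,\dots,N\}$ and $\delta_k\ge1-r(0)$.

For the first bound we interpolate at square nodes, as in [3]. We may assume $15k<\sqrt d$. Put $M=2\ell+1$ and $L=\lfloor N/M^2\rfloor\ge d/(16k^2)$. The Lagrange weights for evaluation at $0$ from the nodes $Li^2$, $1\le i\le M$, have absolute values
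$$\frac{2\,M!^2}{(M-i)!\,(M+i)!}\le2 .$$
Apply them to $r^2$ and use $w(y)\ge y$:
$$r(0)^2\le\sum_{i\ge1}\frac8{Li^2}\le\frac{225k^2}d .$$

For the second bound we may assume $z\le-1$. Take a piecewise quadratic $f$ which decreases from $1$ on $(-\infty,z]$ to $0$ on $[z/2,\infty)$, with $|f'|\le4/|z|$ and $|f''|\le16/z^2$. Put $G=f(Z)$. Proposition 4 gives $\|G\|\le\mathrm e^{-z^2/16}$, and (8) gives $\|TG\|\le4+8\sqrt{4+\kappa^2}\le24$. By (9), $\|u_G\|_1\le11\,\mathrm e^{-z^2/32}$.

Now $r\sqrt w=u_F$ for some $F$ supported on $j\le\ell$, where $G=1$. Hence
$$r(0)=\mathbb EF=\mathbb E[FG]=\langle u_F,u_G\rangle\le22\,\mathrm e^{-z^2/32}.\qquad ∎$$

### A.3 The second threshold

The curve $k^2=4x(d-x)$ is the known boundary of the region in which the zeros of the discrete Chebyshev polynomials fill the lattice [16]. The following direct argument does not use that theory.

**Proposition 7.** *Fix $\eta\in(0,1)$. There is a $c>0$ such that, for all large $n$ and all $d\ge2n$:*

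*(i) if $k\ge(1+\eta)k_2$, then $\rho_k(0)\le\mathrm e^{-cn}$;*

*(ii) if $k\le(1-\eta)k_2$ and $R\le D^c$, then $\rho_k(R)>\frac14$.*

*Proof.* Put $b_x=x(d+1-x)$. On $\mathbb R^{\{0,\dots,d\}}$, define the symmetric operator
$$Hf(x)=b_x[f(x)-f(x-1)]+b_{x+1}[f(x)-f(x+1)].$$
By (3), with $(0,d)$ in place of $(n,N)$, it has a polynomial eigenvector of degree $j$ with eigenvalue $j(j+1)$, for each $0\le j\le d$.

(i) Let $m=\lfloor\eta n\rfloor$, and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k$. For large $n$ and $x\le n+m$ we have $4b_x\le(1+\eta)k_2^2$.

Let $f$ be supported on $\{0,\dots,n-1\}$. Each application of $H$ extends the support by at most one point. So $H^mf$ is unchanged if the $b_x$ with $x>n+m$ are replaced by $0$, and the resulting operator has norm at most $(1+\eta)k_2^2$. Therefore
$$\|f-\Pi f\|_2\le k^{-2m}\|H^mf\|_2\le\tau\|f\|_2,\qquad \tau=(1+\eta)^{-m}.$$
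The map sending $f$ to the restriction of $\Pi f$ to $\{0,\dots,n-1\}$ is thus within $\tau$ of the identity. We may therefore choose $f$ with $\|f\|_2\le\sqrt n/(1-\tau)$ such that $g=\Pi f$ lies in $\mathcal G_k$. For $x\ge n$,
$$|g(x)|=|(f-\Pi f)(x)|\le\frac{\tau\sqrt n}{1-\tau},$$
which proves (i).

(ii) Let $m=\lfloor\eta^2n/16\rfloor$, $L=\lceil\sqrt{2(m+1)N}\,\rceil$ and $K=k+L$. For large $n$ we have $K+1\le(1-\eta/2)k_2<d$. Also $4b_x\ge(1-\eta/2)k_2^2$ for $n-m<x\le n$.

Let $t$ be the monic Chebyshev polynomial of degree $m$ for the interval $[0,K(K+1)]$, on which $|t|\le2(K(K+1)/4)^m$. Let $e$ be the unit vector at $n-m$. The vector $t(H)e$ vanishes above $n$, and its entry at $n$ is $\pm\prod_{x=n-m+1}^nb_x$. So every polynomial $f$ of degree at most $K$ which vanishes at $0,\dots,n-1$ satisfies
$$|f(n)|=\frac{|\langle t(H)f,e\rangle|}{\prod_{x=n-m+1}^nb_x}\le2(1-\eta/2)^m\|f\|_2. \tag{12}$$

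Next take the Hahn system with parameters $(m,N)$ in place of $(n,N)$. There $\mathbb E\lambda_J=(m+1)N$ and $\lambda_j\ge j^2$, so $\mathbb P(J\le L)\ge\frac12$. By (2), the polynomial $v(y)=\mathbb E[Q_J(y)\mid J\le L]$ satisfies
$$\deg v\le L,\qquad v(0)=1,\qquad\sum_{y=0}^N\binom{y+m}mv(y)^2\le2 .$$

Suppose that $R\le D^{m/n}$ and that some $g\in\mathcal G_k$ has $|g|\le(1+\omega)/4$ on $\{n,\dots,d\}$. Since $(N+i)/i$ decreases in $i$, we have $\binom{N+m}m\ge D^{m/n}\ge R$. Hence
$$\omega(n+y)^2=R\prod_{i=1}^n\frac{y+i}{N+i}\le R\prod_{i=1}^m\frac{y+i}{N+i}\le\binom{y+m}m .$$
The polynomial $f(x)=(1-g(x))\,v(x-n)$ has degree at most $K$ and vanishes at $0,\dots,n-1$. By the last display, $f(n)\ge\frac12$ and $\|f\|_2\le\frac32\sqrt2$. For large $n$ this contradicts (12). So (ii) holds with $c=\eta^2/32$. ∎
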